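\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\begin{document}
\title{Avoidance in Sparse Maneuvering Crowds: A Two-Sided Asymptotic Speed Law for Acceleration-Limited Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Acceleration obstacles certify robot inputs against obstacles whose future motion is known, and the resulting constraints can be jointly infeasible.
They do not tell us at what speed avoidance can be guaranteed at all.
This paper studies that question for a double integrator in $\mathbb R^d$, with acceleration bound $A$, that must stay near a constant-velocity reference.
The crowd consists of arbitrarily many initially distant obstacles of collision radius $R$.
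They remain at least $D$ apart and accelerate unpredictably at up to $B$.
Let $V^*$ be the supremum of the relative crowd speeds at which some controller avoids every such crowd forever.
Let $V_1=D\sqrt{A/R}$, the speed scale for sidestepping obstacles one at a time.
For sufficiently large $D/R$ and $A/B$, we prove
\[
\ln\frac{V^*}{V_1}=\Theta\!\left(\mu\ln\Bigl(1+\frac{\ln(D/R)}{\mu}\Bigr)\right),
\]
where $\mu=A/B$ in the plane and $\mu=(A/B)^2$ in every higher dimension.
Thus, if the obstacles have any fixed small fraction of the robot's acceleration, no planner improves on $V_1$ by more than a polylogarithmic factor in $D/R$.
A polynomial improvement is possible exactly when $A/B$ has order at least $\ln(D/R)$ in the plane, or $\sqrt{\ln(D/R)}$ in space.
The constants depend only on $d$ and are not optimized.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{assing} through a moving crowd without losing speed is a basic task for mobile robots.
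A robot with bounded acceleration needs time for each sidestep, and the obstacles may change course during that time.

Velocity obstacles~\cite{vo} describe the velocities that lead to collision.
Acceleration obstacles (AO)~\cite{gonon,stern} do the same for the inputs of a second-order robot.
Gao et al.~\cite{gao} recently derived tight supporting half-planes for the AO of a disk.
They combined these in a quadratic program (QP) that steers through noncooperative crowds at sustained speed.
Each half-plane assumes that the obstacle keeps its present acceleration.
Several half-planes may also be incompatible, in which case the QP is softened and the guarantee is lost.
This raises a question that precedes any particular design: \emph{against which crowds can an acceleration-limited robot be guaranteed to stay safe and keep going?}

There is a natural benchmark.
With acceleration $A$, a sidestep of length $R$ takes time of order $\sqrt{R/A}$.
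Obstacles spaced $D$ apart and moving at relative speed $V$ can arrive every $D/V$ seconds.
They can therefore be handled one at a time up to a speed of order $V_1=D\sqrt{A/R}$.
Any gain beyond this must come from maneuvers that clear several obstacles together.

This paper determines the logarithm of the best possible gain up to constant factors.
The result assumes a sparse, initially distant crowd, a robot that is more agile than the obstacles by a large constant factor, and a bounded tracking error.
The contributions are:
\begin{enumerate}
\item \textbf{A limit on every controller.}
A single file of weakly maneuvering obstacles intercepts the robot once $V/V_1$ exceeds an explicit threshold.
For a fixed ratio of accelerations, the threshold is polylogarithmic in $D/R$.
\item \textbf{A matching controller.}
A causal multiscale controller attains a threshold of the same form.
It is always feasible and handles any number of obstacles arriving from any directions.
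\item \textbf{A separation between the plane and space.}
The acceleration ratio enters the law linearly in the plane and quadratically in all higher dimensions.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} states the model and the main theorem.
Section~\ref{sec:upper} constructs the crowd, and Section~\ref{sec:control} constructs the controller.
Section~\ref{sec:conclusion} lists the remaining questions.
The Appendix proves an analytic estimate needed in the plane.

\section{Related Work}
\label{sec:related}

\subsection{Geometric Avoidance and Safety Certificates}
Reciprocal velocity obstacles lead to pairwise affine constraints~\cite{orca}, and acceleration-velocity obstacles account for bounded acceleration~\cite{avo}.
AO methods work directly in input space~\cite{gonon,stern,gao}.
Braking barriers give feasible constraints for cooperating robots~\cite{wang}.
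Trende and \"Ogren~\cite{trende} obtain joint feasibility of hyperplane barriers when the convex hull of their normals misses the origin.
Sah et al.~\cite{sah} certify safety against an adversarially maneuvering obstacle and use softened variants in dense scenes.
These works give sufficient conditions for particular controllers.
They do not bound what an arbitrary controller can achieve in a crowd.

\subsection{Speed Limits and Evasion Games}
Karaman and Frazzoli~\cite{kf} prove that flight through a known, static, ergodic forest has a critical speed.
They bound this speed for a single integrator in a Poisson forest.
Falanga et al.~\cite{falanga} relate the speed at which one obstacle can be sidestepped to sensing range and latency.
The benchmark $V_1$ is the same kind of estimate.
Chernous'ko~\cite{chern} shows that a faster evader with simple motion can avoid finitely many pursuers while staying near a line, using nested maneuvers of decreasing size.
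Our controller also nests maneuvers, but it must keep a fixed clearance from an unending stream of much faster obstacles.
We know of no earlier two-sided bound for that problem.

\subsection{Analytic and Combinatorial Tools}
The planar upper bound rests on a variant of Bourgain's theorem that a bounded real harmonic function has finite variation along some normal~\cite{bourgain}.
Mozolyako and Havin~\cite{mh} developed that theorem further.
We prove the variant we need, borrowing their idea of perturbing the Poisson kernel.
Keeping a vector function bounded by adding nearly perpendicular increments is familiar from Uchiyama's work~\cite{uchiyama}.
The weights in our controller are modeled on those used in liar games~\cite{spencer}.
Random choices are made deterministic by conditional expectations~\cite{es}.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Collision Model}
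Let $d\ge2$, and use coordinates attached to a reference point that moves at constant velocity.
The robot position satisfies
\begin{equation}
\mathbf p(0)=\dot{\mathbf p}(0)=\mathbf 0,\qquad \|\ddot{\mathbf p}\|\le A.
\end{equation}
All velocities are Lipschitz, and acceleration bounds hold almost everywhere.
The robot collides with an obstacle centered at $\mathbf q$ when $\|\mathbf p-\mathbf q\|\le R$.

\begin{definition}[Crowd]
A crowd of speed $V$ is a countable family of paths $\mathbf q_j:[0,\infty)\to\mathbb R^d$ that satisfy
\begin{equation}
\|\mathbf q_i-\mathbf q_j\|\ge D\ \ (i\ne j),\quad
\|\dot{\mathbf q}_j\|\le V,\quad \|\ddot{\mathbf q}_j\|\le B.
\end{equation}
\end{definition}

A controller acts at a locally finite set of instants, beginning at $t=0$.
At each instant it sees the past of the crowd and fixes the input until the next instant.
Progress is enforced by a tracking tolerance $E$, which may be any number with
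\begin{equation}\label{eq:E}
\sqrt{RD}\le E\le D^2/R.
\end{equation}

\begin{definition}[Safe Speed]
The speed $V$ is safe if there are a controller and a distance $L$ with the following property.
Against every crowd of speed $V$ with all $\|\mathbf q_j(0)\|\ge L$, the robot never collides and always satisfies $\|\mathbf p\|\le E$.
The supremum of the safe speeds is $V^*$.
\end{definition}

\begin{remark}
For a robot cruising through a slow crowd, $V$ is essentially the cruising speed.
The upper end of~\eqref{eq:E} is twice the stopping distance from speed $V_1$.
Since the definition covers all crowds, it includes those that react to the robot.
\end{remark}

\subsection{The Speed Law}
Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences.
Set
\begin{equation}
\begin{gathered}
V_1=D\sqrt{A/R},\qquad K=\ln(D/R),\\
r=\min\{d-1,2\},\qquad \mu=(A/B)^r.
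\end{gathered}
\end{equation}

\begin{theorem}[Speed Law]\label{thm:main}
For each $d\ge2$ there are $c,C>0$ such that, whenever $D\ge CR$, $0<B\le A/C$, and~\eqref{eq:E} holds,
\begin{equation}\label{eq:main}
c\,\mu\ln\Bigl(1+\frac K\mu\Bigr)\le\ln\frac{V^*}{V_1}\le C\,\mu\ln\Bigl(1+\frac K\mu\Bigr).
\end{equation}
\end{theorem}

The two inequalities are Theorems~\ref{thm:upper} and~\ref{thm:lower}.
They have the following immediate consequences.

\begin{corollary}[Two Regimes]
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item If $K\ge\mu^2$, then $V_1K^{c\mu}\le V^*\le V_1K^{C\mu}$.
\item Write $V^*=V_1(D/R)^\gamma$. Along any sequence of parameters with $d$ fixed, $\gamma\to0$ if and only if $\mu/K\to0$.
\end{enumerate}
\end{corollary}

\section{Crowd Geometry and Forced Collisions}
\label{sec:upper}
A path with bounded acceleration cannot be hard to extrapolate at all times and on all time scales.
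We find an instant at which its extrapolation errors lie close to one of a small number of patterns.
Each obstacle then bets on one pattern.

\subsection{Single-File Configurations}
Fix a controller and a distance $L$.
Assume $V\ge60V_1$, so that $V\ge60\sqrt{AE}$, and put $\tau_0=\sqrt{E/A}$.

A robot that always respects the tolerance satisfies $s\|\dot{\mathbf p}(t)\|\le2E+As^2/2$ for all $s>0$.
Hence $\|\dot{\mathbf p}\|\le2\sqrt{AE}$.
If the robot's speed ever reaches $3\sqrt{AE}$, it has therefore lost, and we let all obstacles coast from then on.

Give obstacle $j\ge0$ the first coordinate $\frac V2(\theta_j-t)$, where
\[
\theta_j=\theta_0+j\delta,\quad \delta=2D/V,\quad\theta_0\ge\max\{2L/V,\,2\tau_0\}.
\]
This ensures the separation and the initial distance.
Define the clock $\theta(t)=t+2p_1(t)/V$.
Obstacle $j$ draws level with the robot exactly when $\theta(t)=\theta_j$.
We have $0.9\le\dot\theta\le1.1$ and $|\ddot\theta|\le2A/V$.

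Write the other $d-1$ coordinates of the robot and of obstacle $j$ as $\mathbf y(\theta)$ and $\mathbf z_j(\theta)$.
Primes denote clock derivatives.
The chain rule gives
\begin{equation}\label{eq:y}
\|\mathbf y'\|\le4\sqrt{AE},\qquad\|\mathbf y''\|\le2A.
\end{equation}

\begin{lemma}[Admissibility]\label{lem:adm}
Suppose each $\mathbf z_j$ starts at rest and depends causally on $\mathbf y$.
Suppose also that $\|\mathbf z_j''\|\le B/2$, with $\mathbf z_j''=\mathbf0$ outside an interval of length $\tau_0$.
Then play against the controller produces a crowd of speed $V$.
\end{lemma}
\begin{IEEEproof}
Causality defines the play successively between decision instants.
Since $\|\mathbf z_j'\|\le B\tau_0/2$, the obstacle's speed is at most $V/2+0.55B\tau_0\le V$.
Its acceleration is
\[
\|\mathbf z_j''\dot\theta^2+\mathbf z_j'\ddot\theta\|\le0.605B+B/60\le B.
\]
\end{IEEEproof}

For the rest of this section we assume that $\|\mathbf p\|\le E$ forever, and we force a collision.

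\subsection{Multiscale Extrapolation}
Write $f_\tau(s)=f(s/\tau)/\tau$.
Fix a smooth $\varphi$, compactly supported in $(1,2)$, with
\[
\textstyle\int\varphi=1,\qquad\int s\varphi=\int s^2\varphi=0.
\]
Let $\tau_k=2^{-k}\tau_0$ and $\mathbf P_k=\mathbf y*\varphi_{\tau_k}$.
The prediction $\mathbf P_k(\theta)$ is available at clock time $\theta-\tau_k$.
Taylor's formula gives $\|\mathbf P_k-\mathbf y\|\le CA\tau_k^2$.
We can therefore fix $n$ with
\begin{equation}\label{eq:n}
\|\mathbf P_n-\mathbf y\|\le R,\qquad n\le CK,\qquad\tau_n\ge c\sqrt{R/A}.
\end{equation}

Define the normalized revisions $\mathbf e_0=\mathbf P_0/\tau_0^2$ and $\mathbf e_k=(\mathbf P_k-\mathbf P_{k-1})/\tau_k^2$, so that
\begin{equation}\label{eq:sum}
\mathbf P_n=\sum_{k=0}^n\tau_k^2\mathbf e_k.
\end{equation}
The moments of $\varphi_{1/2}-\varphi$ of orders $0$, $1$, and $2$ vanish.
Hence $\varphi_{1/2}-\varphi=\psi''$ for a smooth $\psi$ supported in $[1/2,2]$ with $\int\psi=0$.
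Integration by parts gives
\begin{equation}\label{eq:ek}
\mathbf e_k=4\,\mathbf y''*\psi_{\tau_{k-1}},\qquad k\ge1.
\end{equation}
Together with~\eqref{eq:y} and $\|\mathbf y\|\le A\tau_0^2$, this yields
\begin{equation}\label{eq:lip}
\|\mathbf e_k\|\le CA,\qquad\|\mathbf e_k'\|\le CA/\tau_k,\qquad k\ge0.
\end{equation}

\begin{lemma}[Quiet Instants]\label{lem:quiet}
There are arbitrarily large $\theta$ with $\sum_{k=0}^n\|\mathbf e_k(\theta)\|^r\le CA^r$.
\end{lemma}
\begin{IEEEproof}
The term $k=0$ is bounded by~\eqref{eq:lip}.

Let $r=2$.
For $\theta\in[s,s+\tau_0]$, formula~\eqref{eq:ek} involves $\mathbf y''$ only on $[s-2\tau_0,s+\tau_0]$.
Since $|\hat\psi(\xi)|\le C\min\{|\xi|,|\xi|^{-1}\}$, we have $\sum_k|\hat\psi(\tau_k\xi)|^2\le C$.
Plancherel's theorem gives
\[
\int_s^{s+\tau_0}\sum_{k\ge1}\|\mathbf e_k\|^2\,d\theta\le CA^2\tau_0,
\]
so this interval contains a suitable $\theta$.

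Let $r=1$, so that $\mathbf y$ is scalar.
Choose $s_m\to\infty$ such that $\mathbf y''(\cdot+s_m)$, extended by zero, converges weak-$*$ in $L^\infty(\mathbb R)$ to some $v$.
Then $|v|\le2A$.
Lemma~\ref{lem:var} in the Appendix, rescaled, gives a point $x$ with $\sum_{k<n}|v*\psi_{\tau_k}(x)|\le CA$.
The finitely many convolutions converge, so $\theta=x+s_m$ works for large $m$.
\end{IEEEproof}

\subsection{Interception}

\begin{theorem}[Limit on Every Controller]\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:main}, the upper bound in~\eqref{eq:main} holds.
\end{theorem}
\begin{IEEEproof}
First let $\mu\ge K$, so that $\mu\ln(1+K/\mu)\ge K\ln2$.
Let the $\mathbf z_j$ be constant and run through an $R/2$-net of the ball of radius $E$ in $\mathbb R^{d-1}$.
Such a net has $N\le e^{CK}$ points.
If $4\sqrt{AE}\,N\delta\le R/2$, then $\mathbf y$ moves by at most $R/2$ while these obstacles pass, and one of them hits.
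This condition holds for all $V\ge V_1e^{CK}$.

Now let $\mu\le K$, and put $\beta=B/(8\sqrt d)$.
Take a quiet instant $\theta^*\ge\theta_0$ from Lemma~\ref{lem:quiet}.
Round each coordinate of each $\mathbf e_k(\theta^*)$ toward zero to a multiple $\beta\nu_i$ of $\beta$.
This changes each $\mathbf e_k(\theta^*)$ by at most $B/8$, and
\[
\sum_i|\nu_i|\le\sum_i|\nu_i|^r\le S:=\lceil C\mu\rceil.
\]
Let $\mathcal G$ be the set of all sequences $(\mathbf g_0,\dots,\mathbf g_n)$ whose coordinates are $\beta\nu_i$, with integers $\nu_i$ satisfying $\sum|\nu_i|\le S$.
This set does not depend on the robot's path.
There are $m=(n+1)(d-1)$ coordinates, so
\begin{equation}\label{eq:count}
\ln|\mathcal G|\le\ln\binom{2m+S}{S}\le C\mu\ln(1+K/\mu).
\end{equation}

Assign the elements of $\mathcal G$ to the obstacles cyclically.
Obstacle $j$, holding $(\mathbf g_k)$, starts at $\mathbf z_j=\sum_k\tau_k^2\mathbf g_k$.
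For $0\le k\le n$, on the clock interval $[\theta_j-\tau_k,\theta_j-\tau_{k+1})$, it applies
\begin{equation}
\mathbf z_j''=\tfrac83\bigl(\mathbf e_k(\theta_j)-\mathbf g_k\bigr)
\end{equation}
if this vector has norm at most $B/2$.
Otherwise, and outside these intervals, $\mathbf z_j''=\mathbf0$.
Lemma~\ref{lem:adm} applies.

When applied, the $k$th correction shifts $\mathbf z_j(\theta_j)$ by
\[
\tfrac12(\tau_k^2-\tau_{k+1}^2)\mathbf z_j''=\tau_k^2\bigl(\mathbf e_k(\theta_j)-\mathbf g_k\bigr).
\]
Thus, if $\|\mathbf e_k(\theta_j)-\mathbf g_k\|\le3B/16$ for all $k$, then $\mathbf z_j(\theta_j)=\mathbf P_n(\theta_j)$ by~\eqref{eq:sum}.
By~\eqref{eq:n}, this is a collision.

Some obstacle with $|\theta_j-\theta^*|\le|\mathcal G|\delta$ holds the rounded sequence.
If $|\mathcal G|\delta\le cB\tau_n/A$, then~\eqref{eq:lip} gives $\|\mathbf e_k(\theta_j)-\mathbf e_k(\theta^*)\|\le B/16$, and that obstacle hits.
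Hence no $V\ge C(A/B)|\mathcal G|V_1$ is safe.
Since $\ln(CA/B)\le C\mu$, the result follows from~\eqref{eq:count}.
\end{IEEEproof}

\begin{remark}
This crowd strategy defeats every robot trajectory that respects the tolerance.
Measuring obstacle accelerations, extending the sensing range, or randomizing the input therefore cannot remove the limit.
\end{remark}

\section{Control Synthesis}
\label{sec:control}
A slow obstacle near the robot keeps all other obstacles away, so it can be avoided alone.
A fast obstacle is dangerous only for an instant, when it acts like a line.
We treat these two situations separately and then add the resulting motions.

\subsection{Isolated Obstacles}

\begin{lemma}[Isolated Avoidance]\label{lem:iso}
Let $T=\sqrt{R/B}$.
There are a radius $\rho=CR$ and a causal path $\mathbf x$, starting at rest at the origin, with
\[
\|\mathbf x\|\le\rho,\qquad\|\dot{\mathbf x}\|\le CBT,\qquad\|\ddot{\mathbf x}\|\le CB.
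\]
For $t\ge T$ it satisfies $\|\mathbf x(t)-\mathbf q_j(t)\|>R$, provided that no other obstacle comes within $\rho+5R$ of the origin during $[t-T,t+T]$.
\end{lemma}
\begin{IEEEproof}
Let $\zeta(s)=2s^2$ on $[0,\frac12]$ and $\zeta(s)=1-2(1-s)^2$ on $[\frac12,1]$.
On the window $[iT,(i+1)T]$ put
\[
\mathbf x=(1-\zeta)\boldsymbol\xi_i+\zeta\boldsymbol\xi_{i+1},\qquad\zeta=\zeta(t/T-i),
\]
with waypoints in the ball of radius $\rho\ge3R$ and $\boldsymbol\xi_0=\mathbf0$.
The three bounds follow.

For $i\ge1$, forecast each obstacle at constant velocity from time $(i-1)T$.
The error on window $i$ is at most $2R$.
If exactly one forecast enters the ball of radius $\rho+3R$ during the window, call a pair of waypoints bad when its motion comes within $3R$ of that forecast.
Otherwise, and for $i=0$, no pair is bad.

While the forecast is in that ball, its distance traveled plus $2\rho\zeta$ grows by at most $6\rho$.
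We can thus choose at most $6\rho/R+1$ sample times so that every bad motion is within $4R$ of the forecast at one of them.
At each time one waypoint has coefficient at least $\frac12$.
The fraction of bad pairs is therefore at most $(6\rho/R+1)(8R/\rho)^d$.
Choose $\rho/R$ so that this is at most $1/9$.

At time $iT$, choose $\boldsymbol\xi_{i+1}$ so that $(\boldsymbol\xi_i,\boldsymbol\xi_{i+1})$ is not bad, and so that at most a third of the pairs $(\boldsymbol\xi_{i+1},\cdot)$ are bad for window $i+1$.
The first condition excludes at most a third of the ball by induction.
The second excludes at most a third by Markov's inequality.
A choice always exists, and a collision of the stated kind would make the chosen pair bad.
\end{IEEEproof}

\subsection{Gate Avoidance}

\begin{definition}[Gate]
A gate $j$ consists of a time $t_j$, a nonzero direction $\mathbf v_j$, and an anchor $\mathbf z_j\in\mathbb R^d$.
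Write $|\mathbf a|_j$ for the distance from $\mathbf a$ to the line $\mathbb R\mathbf v_j$.
The gate has notice $H$ if $t_j$ and $\mathbf v_j$ are known at time $t_j-H\ge0$ and if, for $0\le s\le H$, the anchor is known to within $Bs^2$ at time $t_j-s$.
\end{definition}

\begin{theorem}[Gate Avoidance]\label{thm:gate}
Let $h=20d+30$.
There is an integer $\lambda$, depending only on $d$, with the following property.
Let $M\ge1$ and $J\ge(2\lambda)^4M$ be integers, let $T_0>0$, and set $T_k=\lambda^{-k}T_0$.
Suppose all gates have notice $hT_0$, and every interval of length $T_0$ contains at most $N$ gates, where
\begin{equation}\label{eq:N}
0<N<\lambda^{J-1}(J/M)^{M/4}.
\end{equation}
Then a controller generates a path $\mathbf y$ in $\mathbb R^d$ with
\begin{gather}
|\mathbf z_j-\mathbf y(t_j)|_j\ge BT_J^2\quad\text{for every gate},\label{eq:clear}\\
\|\mathbf y\|\le CBT_0^2,\quad\|\dot{\mathbf y}\|\le CBT_0,\quad\|\ddot{\mathbf y}\|\le CBM^{1/r}.\label{eq:bounds}
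\end{gather}
Moreover, $\mathbf y(t)=\mathbf0$ unless some gate time lies within $3T_0$ of $t$.
\end{theorem}

The idea is to refine a plan through $J$ time scales.
Gates that are not aimed at the current plan can be dismissed at no cost.
If almost all gates are aimed at it, one swerve dismisses almost all of them.
Only $M$ such swerves can be nested, so weights record the progress made against each gate.
Surviving gates may cluster in time and require further swerves.
To pay for these, each gate carries a reserve of acceleration proportional to its weight.

\subsubsection{Building blocks}
Choose the unit of length so that $B=(h\lambda)^{-2}$, and put $\varepsilon=\sqrt{M/J}\le(2\lambda)^{-2}$.

The \emph{class} of a gate is the index of a coordinate of $\mathbf v_j$ of largest absolute value.
If a unit vector $\mathbf n$ is perpendicular to that coordinate axis, then
\begin{equation}\label{eq:trans}
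|\mathbf n|_j\ge1/\sqrt d.
\end{equation}

The windows of level $k$ are $I=[iT,(i+1)T)$, where $T=T_k$.
Let $3I$ be the union of $I$ and its two neighbors.
Let $\Psi$ be the cubic B-spline with knots $-\frac12,0,\frac12,1,\frac32$, scaled so that $\Psi(0)=1$.
The bump $\Psi_I(t)=T^2\Psi(t/T-i)$ satisfies
\begin{equation}\label{eq:bump}
\begin{gathered}
0\le\Psi_I\le4T^2,\qquad\Psi_I\ge T^2\ \text{on }I,\\
|\ddot\Psi_I|\le48,\qquad\ddot\Psi_I\ge0\ \text{outside }I.
\end{gathered}
\end{equation}
Its second derivative is $C/T$-Lipschitz.
Bumps of windows with the same parity do not overlap.

Let $\chi$ be the probability density that equals $1/5$ on $[-2,2]$ and falls linearly to zero at $\pm3$.
Put $\chi_{j,k}(t)=\chi((t-t_j)/T_k)/T_k$.
For $t_j\in I$ and $\lambda\ge3$,
\begin{equation}\label{eq:dom}
\chi_{j,k}\ge\frac{\mathbf 1_{3I}}{5T},\qquad\chi_{j,k+1}\le\frac{\lambda\mathbf 1_{3I}}{5T}.
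\end{equation}
These two densities have the same mass and mean.
Hence there is a function $X_{j,k}$, supported within $3T$ of $t_j$, with
\begin{equation}
\ddot X_{j,k}=\chi_{j,k}-\chi_{j,k+1},\quad|\dot X_{j,k}|\le1,\quad|X_{j,k}|\le3T.
\end{equation}

Fix the following constants in order, where $s=2d,\dots,1$:
\begin{gather*}
C_0=\sqrt d\,(7\cdot500\cdot3+4),\quad
\alpha_s=1+C_0+8\sqrt d\sum_{s'>s}\alpha_{s'},\\
C_1=C_0+8\sqrt d\sum_s\alpha_s,\qquad\Gamma=2C_1+2.
\end{gather*}
Finally, fix an integer $\lambda\ge\max\{h,512\sqrt d\,\Gamma\}$.

\subsubsection{One level of refinement}
Initially $\mathbf y=\mathbf0$, and every gate is \emph{live} with weight $w_j=500T_0/N$.
Levels $k=0,\dots,J-1$ add terms to $\mathbf y$ and \emph{retire} gates.

At level $k$, fix for each live gate an estimate $\hat{\mathbf z}_j$ with error at most $T_{k+1}^2$.
Its \emph{residual} is $|\hat{\mathbf z}_j-\mathbf y(t_j)|_j$, evaluated for the current plan.
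Let $W(I)$ be the live weight in $I$ at the start of the level.
Call $I$ \emph{heavy} if $W(I)>500T$, and \emph{light} otherwise.
The level consists of $2d+2$ passes.

\emph{Swerve passes $s=1,\dots,2d$.}
There is one pass for each pair of a class and a parity.
It visits each light window $I$ of that parity that lies in fewer than $M$ windows already marked for that class.
Among the live gates of that class in $I$, call those with residual at most $\alpha_sT^2$ \emph{aimed}.
\begin{enumerate}
\item[(a)] If the aimed gates carry at most a fraction $1-\varepsilon$ of the weight of this group, retire the other gates of the group.
Assign the aimed gates the factor $1+\varepsilon/\lambda$.
An empty group falls under this case.
\item[(b)] Otherwise, mark $I$ for this class and add $2\sqrt d\,\alpha_s\Psi_I\mathbf n_I$ to $\mathbf y$.
Retire the aimed gates, and assign the other gates of the group the factor $1/(2\varepsilon\lambda)\ge2$.
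\end{enumerate}
Here $\mathbf n_I$ is a unit vector perpendicular to the axis of the class, specified in Lemma~\ref{lem:swerve}.
In both cases, \eqref{eq:trans} and~\eqref{eq:bump} show that each retired gate has residual at least $\alpha_sT^2$ after the pass.

\emph{Reserve pass.}
Let $\mathbf b_k$ be the total acceleration added by the reserve and thinning passes of earlier levels.
For each gate still live in a light window, add $w_jX_{j,k}\boldsymbol\sigma_j$ to $\mathbf y$.
The vector $\boldsymbol\sigma_j\in\{\pm1\}^d$ lists the signs of the coordinates of $\mathbf b_k(t_j)$, with zero counted as positive.

\emph{Thinning pass.}
For each heavy window add $\Psi_I\boldsymbol\eta_I$, with $\boldsymbol\eta_I\in[0,1]^d$.
Then retire the gates of heavy windows whose residual exceeds $\Gamma T_{k+1}^2$.
Assign the remaining gates of those windows the factor $2$.

To choose the $\boldsymbol\eta_I$, first regard them as independent and uniform.
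Fix a gate in $I$, and vary one coordinate of $\boldsymbol\eta_I$ other than its class.
By~\eqref{eq:trans}, the gate survives with probability at most $2\sqrt d\,\Gamma\lambda^{-2}$.
The surviving weight in a window depends on at most three of the vectors, and each vector affects at most three windows.
Fix the vectors in time order.
By Markov's inequality, each can be chosen so that none of the three conditional expectations grows by more than a factor $4$.
The surviving weight in each heavy window is then at most
\begin{equation}\label{eq:thin}
4^3\cdot2\sqrt d\,\Gamma\lambda^{-2}W(I)\le W(I)/(4\lambda).
\end{equation}

At the end of the level, multiply each live weight by its assigned factor, if it has one.
Rules (a) and (b) give, in every light window,
\begin{equation}\label{eq:gain}
\text{weight gained by survivors}\le\lambda^{-1}\cdot\text{weight retired}.
\end{equation}

\subsubsection{Causality}
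Execute pass $s$ on window $i$ at time $(i-10(2d+3-s))T$.
It changes the plan only within $3T$ of the window.
It uses earlier passes only on windows of index at most $i+5$, and those have already been executed.
Thus level $k$ looks at most $hT_k$ ahead, and its path, retirements, and weights are final at least $7T_k$ ahead.
Since $hT_{k+1}\le T_k$, each level receives its data in time.
The anchor estimates available when pass $1$ is scheduled have error at most $B(hT_k)^2=T_{k+1}^2$, as required.
Windows without gates need no action, so nothing has to be done before time $0$.

\subsection{Clearance and Actuator Bounds}

\begin{lemma}[Clearance]\label{lem:clear}
Every gate is retired and satisfies~\eqref{eq:clear}.
At each level $k\le J$, every window satisfies
\begin{equation}\label{eq:cap}
W(I)\le500\lambda T_k.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Gates within $3T$ of a given time lie in at most seven windows.
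The last two passes therefore move the plan by at most $C_0T^2$, and a whole level moves it by at most $C_1T^2$.
By the choice of $\alpha_s$, a gate retired in a swerve pass ends the level with residual at least $T^2\ge\Gamma T_{k+1}^2$.
A gate retired by thinning also has residual at least $\Gamma T_{k+1}^2$.
Later levels move the plan by at most $2C_1T_{k+1}^2$, and the estimate errs by at most $T_{k+1}^2$.
The final clearance is at least $T_{k+1}^2\ge BT_J^2$.

Bound~\eqref{eq:cap} holds at level $0$.
By~\eqref{eq:gain}, the total weight of a light window does not increase.
By~\eqref{eq:thin}, a heavy window ends with weight at most $W(I)/(2\lambda)$.
In both cases the result is at most $500T_k=500\lambda T_{k+1}$, which proves~\eqref{eq:cap} by induction.

Suppose a gate is live after all $J$ levels, and put $x=J/M\ge(2\lambda)^4$.
Its weight never decreased.
If it lies in $M$ windows marked for its class, its weight grew by at least $(2\varepsilon\lambda)^{-M}\ge x^{M/4}$.
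Otherwise it received a factor at every level, and its weight grew by at least
\[
(1+\varepsilon/\lambda)^J\ge e^{M\sqrt x/(2\lambda)}\ge e^{Mx^{1/4}}\ge x^{M/4}.
\]
Then~\eqref{eq:cap} gives $x^{M/4}T_0/N\le\lambda T_J$, contradicting~\eqref{eq:N}.
\end{IEEEproof}

The next two lemmas show that acceleration does not accumulate over the $J$ levels.

\begin{lemma}[Swerve Acceleration]\label{lem:swerve}
The directions $\mathbf n_I$ can be chosen causally so that the swerve passes add total acceleration at most $CM^{1/r}$.
\end{lemma}
\begin{IEEEproof}
Fix a class and a pass at level $k$.
Let $\mathbf a(t)$ be the acceleration added by the earlier swerve passes of this class.
It takes values in the $(d-1)$-dimensional space perpendicular to the class axis.
Summing a geometric series shows that it is $C/T_k$-Lipschitz.
The swerve on $I$ adds $f\mathbf n_I$, where $f=2\sqrt d\,\alpha_s\ddot\Psi_I$.
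Choose $C_2$ to bound both $|f|$ and the oscillation of $\mathbf a$ on $3I$.
Let $\mathbf a_I$ be the value of $\mathbf a$ at the left end of $I$.

If $\|\mathbf a_I\|\le2C_2$, choose any permitted direction.
The new acceleration has norm at most $4C_2$ on the support of the bump.

Otherwise choose $\mathbf n_I$ opposite to $\mathbf a_I$ when $d=2$, and with $\mathbf n_I^\top\mathbf a_I=-2C_2$ when $d\ge3$.
In both cases $\mathbf n_I^\top\mathbf a\le-C_2$ on $3I$, and
\[
\|\mathbf a+f\mathbf n_I\|^2-\|\mathbf a\|^2=f\,(2\mathbf n_I^\top\mathbf a+f).
\]
Outside $I$ we have $f\ge0$, so the norm does not increase.
Inside $I$, the norm increases by at most $C_2$ when $d=2$, and its square increases by at most $7C_2^2$ when $d\ge3$.

Each time lies in at most $M$ windows marked for the class.
Hence $\|\mathbf a\|^r\le CM$ throughout.
Summing over the $d$ classes completes the proof.
\end{IEEEproof}

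\begin{lemma}[Reserve Invariant]\label{lem:reserve}
For all $k\le J$, $\|\mathbf b_k\|\le C$.
\end{lemma}
\begin{IEEEproof}
Let $b_k$ be one coordinate of $\mathbf b_k$.
Define the reserve $S_k=\sum_jw_j\chi_{j,k}$, using the gates and weights that are live at the start of level $k$.
By~\eqref{eq:cap}, $S_k\le C$.
The increment $b_{k+1}-b_k$ is bounded by $C$ and is $C/T_k$-Lipschitz, so $b_k$ is also $C/T_k$-Lipschitz.
Choose $C_3$ to bound $S_k$, $|b_{k+1}-b_k|$, and the oscillation of $b_k$ over distance $3T_k$, for all $k$.
We prove by induction that
\begin{equation}\label{eq:inv}
|b_k|+S_k\le3C_3.
\end{equation}

This holds for $k=0$.
At a time $t$ with $|b_k(t)|\le C_3$, it holds for $k+1$ by the choice of $C_3$.

At any other time $t$, the sign of $b_k(t)$ is shared by $b_{k+1}(t)$ and by every $b_k(t_j)$ with $|t_j-t|\le3T_k$.
Each reserve term therefore changes $|b|$ by exactly $w_j(\chi_{j,k}-\chi_{j,k+1})$.
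Write $w_j'$ for the updated weights.
A light window changes $|b|+S$ by
\[
\sum_{\text{survivors}}(w_j'-w_j)\chi_{j,k+1}-\sum_{\text{retired}}w_j\chi_{j,k},
\]
which is nonpositive by~\eqref{eq:dom} and~\eqref{eq:gain}.
By~\eqref{eq:bump}, \eqref{eq:dom}, and~\eqref{eq:thin}, a heavy window changes it by at most
\[
\Bigl(48+\frac{W(I)}{10T}-\frac{W(I)}{5T}\Bigr)\mathbf 1_{3I}\le0.
\]
This proves~\eqref{eq:inv}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gate}]
Lemma~\ref{lem:clear} gives~\eqref{eq:clear}.
Level $k$ adds displacement at most $C_1T_k^2$ and velocity at most $CT_k$.
Lemmas~\ref{lem:swerve} and~\ref{lem:reserve} bound the acceleration.
Restoring the unit of length gives~\eqref{eq:bounds}.
Every added term is supported within $3T_0$ of a gate time.
\end{IEEEproof}

\subsection{From Gates to Crowds}

\begin{theorem}[Guaranteed Avoidance]\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:main}, the lower bound in~\eqref{eq:main} holds.
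\end{theorem}
\begin{IEEEproof}
Increasing $B$ cannot increase $V^*$, and $\mu\ln(1+K/\mu)\le K$.
The case $\mu>K$ therefore follows from the case $\mu=K$.
Assume $\mu\le K$.

\emph{Parameters.}
We use $\mathbf p=\mathbf x+\mathbf y$, with $\mathbf x$ from Lemma~\ref{lem:iso} and $\mathbf y$ from Theorem~\ref{thm:gate}.
Set
\[
J=\lfloor c_1K\rfloor,\quad M=\lfloor c_2\mu\rfloor,\quad BT_J^2=\rho+3R,\quad H=hT_0.
\]
Take $\ell=CBH^2$ so large that $\ell\ge\max\{8BH^2,\rho+5R\}$ and that the bounds on $\mathbf x$ and $\mathbf y$ imply
\[
\|\mathbf p\|\le\ell,\qquad\|\dot{\mathbf p}\|\le\ell/H.
\]
Since $\ell\le CR\lambda^{2J}$, a small $c_1$ and large $K$ ensure
\begin{equation}\label{eq:ell}
1000\,\ell^2\le RD.
\end{equation}
In particular, $\ell\le E$ and $\ell\le D/1000$.
Next choose $c_2$ so small that $\|\ddot{\mathbf p}\|\le CBM^{1/r}\le A$ and $J/M\ge(2\lambda)^4K/\mu$.
For large $A/B$ we have $M\ge1$.
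Finally, put $U=100\ell^2/(HR)$.

\emph{Gates.}
At each time $nH$, consider every obstacle $\mathbf q$ whose current velocity $\mathbf v$ has $\|\mathbf v\|\ge U$.
Let $t^*$ be the time at which its constant-velocity forecast is closest to the origin.
If $t^*\in[(n+1)H,(n+4)H]$ and the closest distance is at most $3\ell$, register a gate with time $t^*$, direction $\mathbf v$, and anchor $\mathbf q(t^*)$.
This gate has notice $H$, since later forecasts supply the anchor estimates.
Also $\|\mathbf q(t^*)\|\le4\ell$.

If two different obstacles have gates at times $t$ and $t'$, then $D\le8\ell+V|t-t'|$, so $|t-t'|\ge D/(2V)$.
One obstacle has at most five gates in an interval of length $T_0$.
We may thus take $N=5(1+2VT_0/D)$.
Condition~\eqref{eq:N} then holds whenever
\begin{equation}\label{eq:V}
V\le\frac{D\,(J/M)^{M/4}}{20\lambda T_J}=c\,V_1\sqrt{B/A}\,(J/M)^{M/4}.
\end{equation}

\emph{Safety.}
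Let $L=D+2VH$, which excludes collisions up to time $2H$.
Suppose an obstacle $\mathbf q$ collides at a time $t>2H$.
Then $\|\mathbf q(t)\|\le2\ell$.

First suppose that this obstacle has a gate $j$ with $|t_j-t|\le H$.
Between $t$ and $t_j$,
\[
\|\dot{\mathbf q}-\mathbf v_j\|\le5BH\le\ell/H\le U/2.
\]
Its displacement between these times is at most $6\ell$, so $|t_j-t|\le12\ell/U$.
Motion along $\mathbf v_j$ does not affect $|\cdot|_j$, and hence
\[
|\mathbf q(t_j)-\mathbf p(t_j)|_j\le R+\frac{2\ell}H\cdot\frac{12\ell}U\le2R.
\]
This gives $|\mathbf z_j-\mathbf y(t_j)|_j\le\rho+2R$, contradicting~\eqref{eq:clear}.

Now suppose that it has no such gate.
Choose $n$ with $t\in[(n+2)H,(n+3)H]$.
The forecast made at time $nH$ is within $3\ell$ of the origin at time $t$.
If its speed were at least $U$, a gate would have been registered within $3\ell/U\le H$ of $t$.
Its speed is therefore below $U$.
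By~\eqref{eq:ell}, on $[t-H,t+H]$ we have
\[
\|\mathbf q\|\le2\ell+2UH\le D/2.
\]
All other obstacles stay at distance at least $D/2>4\ell$ from the origin during this interval.
The interval thus contains no gate time, so $\mathbf y(t)=\mathbf0$.
Lemma~\ref{lem:iso} now excludes the collision.

Every speed satisfying~\eqref{eq:V} is therefore safe.
Since $B/A\ge1/\mu$ and $J/M\ge1+K/\mu$,
\[
\ln\frac{V^*}{V_1}\ge\frac M4\ln\Bigl(1+\frac K\mu\Bigr)-\frac12\ln\mu-C.
\]
For large $\mu$, the right side is at least $c\mu\ln(1+K/\mu)$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
For sparse crowds and a sufficiently agile robot that tracks a constant-velocity reference, we determined the logarithm of the best gain over one-at-a-time avoidance, up to constant factors.
When obstacle accelerations are negligible, the gain is a power of $D/R$.
When they are any fixed small fraction of the robot's, it is only a power of $\ln(D/R)$.
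The difference between the plane and space has the same source in both halves of the proof: successive swerves can be made perpendicular only when there are at least two transverse directions.

The result is asymptotic and worst-case.
Its constants are far too large for direct use, it assumes exact state measurements, and we make no claim about computation time.
Three questions remain:
(1) the leading constant in~\eqref{eq:main}, and the behavior when $B$ is close to $A$;
(2) the corresponding law for crowds of a given finite size;
and (3) whether a controller that solves one small QP per step can attain the same order.

\appendices
\section{Supplementary Variation Estimate}

\begin{lemma}[A Point of Bounded Variation]\label{lem:var}
Let $\psi$ be smooth and supported in $[-2,2]$, with $\int\psi=0$.
There is a constant $C_\psi$ such that, for every measurable $v:\mathbb R\to[-1,1]$ and every $n$, some $x$ satisfies
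\[
\sum_{k=0}^{n-1}|v*\psi_{2^{-k}}(x)|\le C_\psi.
\]
\end{lemma}
\begin{IEEEproof}
Constants in this proof may depend on $\psi$.
Let $\Pi_k(x)=\pi^{-1}2^{-k}/(x^2+4^{-k})$ be the Poisson kernel of width $2^{-k}$, and put $v_k=v*\Pi_k$.
Widths add under convolution, so $v_{k-1}=v_k*\Pi_k$.
For $k\ge1$ define
\[
\omega_k(x)=\min_{m\in\mathbb R}\int|v_k(z)-m|\,\Pi_k(x-z)\,dz.
\]
We first find a point where the sum of the $\omega_k$ is bounded.

Fix $x$ and $k$.
A minimizer $m$ is a median.
Hence there is a function $\sigma$ with $|\sigma|\le1$ that equals $\operatorname{sgn}(v_k-m)$ where $v_k\ne m$ and has $\int\sigma(z)\Pi_k(x-z)\,dz=0$.
The probability measure $d\nu=(1+\sigma(z))\Pi_k(x-z)\,dz$ satisfies
\begin{equation}\label{eq:tilt}
\int v_k\,d\nu=v_{k-1}(x)+\omega_k(x).
\end{equation}
We claim that, for $1\le j\le k$ and $\epsilon=2^{-(k-j)/2}$,
\begin{equation}\label{eq:harnack}
\int\omega_j\,d\nu\le(1+6\epsilon)\,\omega_j(x).
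\end{equation}

Fix $w$, and let $f(z)=\Pi_j(z-w)/\Pi_j(x-w)-1$.
Write $\langle\cdot\rangle$ for the mean against $\Pi_k(x-z)\,dz$.
Since $\Pi_j*\Pi_k\le(1+\epsilon^2)\Pi_j$, we have $\langle f\rangle\le\epsilon^2$.
Since $|(\ln\Pi_j)'|\le2^j$, the negative part satisfies $f_-\le\min\{1,2^j|z-x|\}$.
Splitting at $|z-x|=\epsilon2^{-j}$ gives $\langle f_-\rangle\le2\epsilon$.
Thus $\int f\,d\nu\le2\langle f_+\rangle\le6\epsilon$, that is,
\[
\int\Pi_j(z-w)\,d\nu(z)\le(1+6\epsilon)\,\Pi_j(x-w).
\]
Multiply by $|v_j(w)-m'|$, where $m'$ is a minimizer for $\omega_j(x)$, and integrate over $w$.
This proves~\eqref{eq:harnack}.

Let $\kappa_i=\prod_{l\ge i}(1+6\cdot2^{-l/2})$, which is finite and at least $1$.
Define
\[
F_k=v_k-\kappa_0^{-1}\sum_{j=1}^k\kappa_{k-j+1}\,\omega_j.
\]
Equations~\eqref{eq:tilt} and~\eqref{eq:harnack} give $\int F_k\,d\nu\ge F_{k-1}(x)$.
Therefore $\sup F_N\ge\sup F_0\ge-1$ for every $N$.
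At a point $x$ with $F_N(x)\ge-2$,
\begin{equation}\label{eq:omega}
\sum_{j=1}^N\omega_j(x)\le3\kappa_0.
\end{equation}

It remains to pass from the $\omega_j$ to $\psi$.
With $Q_j=\Pi_j-\Pi_j*\Pi_{j-1}$, telescoping gives
\begin{equation}\label{eq:tel}
v_{N-1}=v_0+\sum_{j=2}^Nv_j*Q_j.
\end{equation}
We claim the pointwise bound
\begin{equation}\label{eq:ker}
\sum_{k\in\mathbb Z}|\psi_{2^{-k}}*Q_j|\le C\,\Pi_j.
\end{equation}
By scaling, take $j=0$.
Then $|Q_0'(z)|\le C(1+|z|)^{-3}$ and $|\hat Q_0(\xi)|\le C|\xi|$.
For $\tau\le(1+|z|)/4$, the zero mean of $\psi$ gives
\[
|\psi_\tau*Q_0(z)|\le C\tau(1+|z|)^{-3}.
\]
For larger $\tau$, Fourier inversion gives
\[
|\psi_\tau*Q_0(z)|\le C\int|\hat\psi(\tau\xi)|\,|\xi|\,d\xi\le C\tau^{-2}.
\]
Summing over dyadic $\tau$ gives $C(1+|z|)^{-2}$, which is~\eqref{eq:ker}.

Each kernel in~\eqref{eq:ker} has integral zero, so any constant may be subtracted from $v_j$.
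Hence
\[
\sum_k|v_j*Q_j*\psi_{2^{-k}}(x)|\le C\omega_j(x).
\]
Also $|v_0*\psi_{2^{-k}}|\le C2^{-k}$, because $v_0$ is $C$-Lipschitz.
With~\eqref{eq:omega} and~\eqref{eq:tel}, this shows that $\sum_{k\ge0}|v_{N-1}*\psi_{2^{-k}}(x)|\le C$, uniformly in $N$.

Finally, take $N$ so large that $\|\psi_{2^{-k}}-\psi_{2^{-k}}*\Pi_{N-1}\|_1\le1/n$ for all $k<n$.
Replacing $v_{N-1}$ by $v$ then changes the sum over $k<n$ by at most $1$.
\end{IEEEproof}

\end{document}
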